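\documentclass[smallextended]{svjour3}
\smartqed
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\FG}{\mathcal{F}(G)}
\newcommand{\im}{\mathrm{i}}
\journalname{}

\begin{document}

\title{Cyclic block coordinate descent with uncapped inner iterations: interaction graphs and consistent orderings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Block coordinate descent with uncapped inner iterations}
\institute{}
\maketitle

\begin{abstract}
Inexact block coordinate descent methods for smooth nonconvex problems avoid cycling by capping the number of inner iterations on each block. We determine which caps can be dropped, given the update order and the graph of interactions between the blocks. The criterion is a system of integer difference constraints. If it is solvable, a point assembled from the blocks of nearby iterates is asymptotically stationary along every bounded run. If it is not, there is a smooth problem for which no combination of limit points of the individual blocks is stationary. When all caps are dropped, the criterion is Young's consistent ordering condition. Every inconsistent ordering then fails already with scalar blocks: on a quadratic function for the inexact method, and on a polynomial for exact Gauss--Seidel minimization.
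\end{abstract}

\section{Introduction}\label{sec:intro}
We consider the problem
\begin{equation}\label{minf}
\min_{x\in\Omega} f(x),\qquad \Omega=\Omega_1\times\dots\times\Omega_m,
\end{equation}
where the sets $\Omega_i\subseteq\R^{n_i}$ are nonempty, closed and convex, and $f\in C^1(\R^n)$ with $n=\sum_i n_i$. The nonlinear Gauss--Seidel method sweeps through the blocks by setting
\begin{equation}\label{GS}
x_i^{(k+1)}\in\arg\min_{z\in\Omega_i} f(x_1^{(k+1)},\dots,x_{i-1}^{(k+1)},z,x_{i+1}^{(k)},\dots,x_m^{(k)}),\quad i=1,\dots,m.
\end{equation}
Powell \cite{Powell} showed that with three blocks it can circulate among nonstationary points. Bonettini, Prato and Rebegoldi \cite{BPR}, extending \cite{Bonettini}, replace \eqref{GS} by at most $L_i$ generalized gradient projection steps with Armijo linesearch, and prove that all limit points are stationary. The caps $L_1,\dots,L_m$ are what separates their method from \eqref{GS}. We ask which of them are needed.

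Other safeguards with the same purpose include unique block minimizers \cite{Bertsekas,Tseng}, surrogate or proximal subproblems \cite{RHL,XuYin} and shrinking trust regions \cite{LyuLi}. It is known that two blocks need no safeguard. Grippo and Sciandrone \cite{GS} exempt the last two, and Tseng \cite{Tseng} exempts the first and the last; see also \cite{Cassioli} for inexact schemes. These results make no use of the sparsity of $f$, and we know of no nonconvex result that gives necessary and sufficient conditions in terms of it.

In this paper we fix a graph $G$ describing which blocks interact and a set $U$ of uncapped blocks. We leave the iteration unchanged, but we allow the output to take different blocks from different sweeps: for $\tau\in\Z^m$ we put
\begin{equation}\label{shifted}
x^{(k+\tau)}=\bigl(x_1^{(k+\tau_1)},\dots,x_m^{(k+\tau_m)}\bigr).
\end{equation}
We prove that the limit points of \eqref{shifted} are stationary for all problems and all bounded runs if and only if $\tau$ satisfies an explicit system of difference constraints. When the system has no solution, even an arbitrary combination of limit points of the blocks can fail to be stationary.

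Three consequences follow. First, all caps can be dropped exactly when $G$ is consistently ordered in the sense of Young's theory of successive overrelaxation \cite{Young}. This covers every order on a tree and the lexicographic order on a grid. Second, if the order can be chosen, the caps on $U$ can be dropped exactly when $U$ induces a bipartite subgraph. Third, the distinction is visible with finite caps. If all caps equal $L$, the number of sweeps needed for a given accuracy is bounded independently of $L$ for a consistent order, and can grow linearly in $L$ for every other order.

The idea behind the shifts comes from linear algebra. Adams and Jordan \cite{AdamsJordan} observed that natural and multicolour orderings can generate the same data, skewed in time. For exact minimization with a consistent order, this observation and the two-block theorem of \cite{GS} already give sufficiency. Our contributions are the criterion for an arbitrary set of caps and, above all, the converse statements.

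Section \ref{sec:shifts} introduces the admissible shifts and their combinatorics. Section \ref{sec:method} describes the method and proves that admissibility is sufficient, and section \ref{sec:necessity} proves that it is necessary. Section \ref{sec:scalar} gives the scalar counterexamples for inconsistent orders, and section \ref{sec:concl} contains some closing remarks.

\section{Interaction graphs and admissible shifts}\label{sec:shifts}
Let $G$ be a simple graph on $\{1,\dots,m\}$ and let $U\subseteq\{1,\dots,m\}$. We write $i\sim j$ for adjacent blocks, and we call the blocks in $U$ \emph{uncapped} and the others \emph{capped}. The symbol $[P]$ equals $1$ if the statement $P$ holds and $0$ otherwise.

\begin{definition}
The class $\FG$ consists of the $C^1$ functions $f$ such that, for every $i$, the partial gradient $\nabla_i f(x)$ depends only on $x_i$ and on the blocks $x_j$ with $j\sim i$.
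\end{definition}
In particular, $\FG$ contains every sum of $C^1$ terms that depend on one block or on two adjacent blocks.

\begin{definition}\label{def:adm}
A shift $\tau\in\Z^m$ is \emph{admissible} if there is $t\in\Z^m$ such that
\begin{itemize}
\item[(A1)] $\tau_j=t_i+[j<i]$ for every block $i$ and every $j\in U$ with $j\sim i$;
\item[(A2)] $\tau_i-t_i\in\{0,1\}$ for every $i\in U$.
\end{itemize}
It is \emph{admissible modulo $N$} if these conditions hold modulo $N$.
\end{definition}
In sweep $k$, block $i$ sees the value $x_j^{(k+[j<i])}$ of block $j$. Thus (A1) says that $x^{(k+\tau)}$ shows each block the uncapped neighbours which it saw in one sweep. Condition (A2) says that an uncapped block is taken just before or just after that same sweep. These are difference constraints, so a shortest path computation finds an admissible shift, or proves that none exists, in polynomial time.

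Following \cite{Young}, we call $G$ \emph{consistently ordered} if there is $\gamma\in\Z^m$ with $\gamma_j-\gamma_i=1$ whenever $i\sim j$ and $i<j$. Equivalently, along every cycle of $G$ the block index increases as many times as it decreases.

\begin{proposition}\label{pro:comb}
\begin{itemize}
\item[(i)] The shift $\tau=0$ is admissible if and only if no block $i$ has uncapped neighbours $j,j'$ with $j<i<j'$.
\item[(ii)] If $U=\{1,\dots,m\}$, an admissible shift exists if and only if $G$ is consistently ordered. In that case one can take $\tau_i=-\lfloor\gamma_i/2\rfloor$.
\item[(iii)] The blocks can be renumbered so that an admissible shift exists if and only if $U$ induces a bipartite subgraph of $G$. In that case one can arrange that $\tau=0$ is admissible.
\end{itemize}
\end{proposition}
\noindent{\it Proof.} (i) For $\tau=0$, condition (A1) requires $[j<i]$ to have the same value $-t_i$ for all uncapped neighbours $j$ of $i$. Then (A2) holds automatically, with $t_i=0$ if there are no such neighbours.

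(ii) For adjacent uncapped blocks $i<j$, condition (A1) reads
\begin{equation}\label{edge}
\tau_i=t_j+1,\qquad \tau_j=t_i.
\end{equation}
Hence $\gamma=-(\tau+t)$ satisfies $\gamma_j-\gamma_i=1$. Conversely, given $\gamma$, the integers $\tau_i=-\lfloor\gamma_i/2\rfloor$ and $t_i=-\lceil\gamma_i/2\rceil$ satisfy \eqref{edge} and (A2).

(iii) By \eqref{edge} we have $(\tau_i-t_i)+(\tau_j-t_j)=1$, so $i\mapsto\tau_i-t_i$ is a proper two-colouring of $U$. Conversely, number the capped blocks first, then one colour class, then the other, and apply (i). \qed

\begin{example}\label{ex:complete}
Let $G$ be complete. By (iii), admissibility requires $|U|\le2$, and by (i) the case $|U|\le1$ is admissible. For $U=\{u,v\}$ with $u<v$, the conditions at $u$ and $v$ reduce to $\tau_u-\tau_v\in\{0,1\}$. A block between $u$ and $v$ forces $\tau_u=\tau_v+1$, while a block outside $[u,v]$ forces $\tau_u=\tau_v$. So an admissible shift exists exactly when $u$ and $v$ are cyclically consecutive, as they are in \cite{GS,Tseng}.
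\end{example}

\begin{example}
A forest is consistently ordered for every numbering. The five-point grid in lexicographic order is consistently ordered, with $\gamma$ equal to the sum of the row and column indices. The cycle $1\sim2\sim3\sim4\sim1$ is bipartite but not consistently ordered. On this cycle even $U=\{1,3\}$ has no admissible shift, although blocks $1$ and $3$ do not interact: block $2$ forces $\tau_1=\tau_3+1$ and block $4$ forces $\tau_1=\tau_3$.
\end{example}

Our counterexamples are asymptotically periodic, so we need to pass from congruences to equations.

\begin{lemma}\label{lem:mod}
Let $\tau$ be admissible modulo $N$.
\begin{itemize}
\item[(i)] If $N>1+\max_{i,j}|\tau_i-\tau_j|$, then $\tau$ is admissible.
\item[(ii)] If $N>m$, then some admissible shift exists.
\end{itemize}
\end{lemma}
\noindent{\it Proof.} For $i\in U$ fix $\epsilon_i\in\{0,1\}$ with $\tau_i-t_i\equiv\epsilon_i$ modulo $N$.

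(i) A block without uncapped neighbours imposes no condition on $\tau$. For any other block $i$, pick an uncapped neighbour $j$ and replace $t_i$ by the congruent number $\tau_j-[j<i]$. The two sides of each remaining congruence at $i$ then differ by less than $N$, so they are equal.

(ii) Consider the equations (A1) and $\tau_i-t_i=\epsilon_i$. Each has the form $\tau_j-t_i=c_{ij}$ with $c_{ij}\in\{0,1\}$. They are the edges of a bipartite graph on the unknowns, with at most $m$ vertices on each side. The system has an integer solution if the alternating sum of the $c_{ij}$ vanishes along every simple cycle. Each such sum lies in $[-m,m]$ and is divisible by $N$, so it vanishes. \qed

\section{The block method with uncapped inner iterations}\label{sec:method}
We use the metric functions of \cite{BPR}. For each block, $S_i$ is a compact parameter set and $h^i_\sigma(z,x)$ is a real function, jointly continuous in $(\sigma,z,x)\in S_i\times\Omega_i\times\Omega$, such that
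\begin{itemize}
\item[(H1)] $h^i_\sigma(\cdot,x)$ is convex and differentiable, with a unique minimizer $p_i(x;\sigma)$ on $\Omega_i$;
\item[(H2)] $\nabla_z h^i_\sigma(x_i,x)^T(z-x_i)=\nabla_if(x)^T(z-x_i)$ for all $z\in\Omega_i$.
\end{itemize}
The \emph{Euclidean method} is the case $p_i(x;\sigma)=P_{\Omega_i}(x_i-\sigma\nabla_if(x))$ with one fixed $\sigma>0$. We measure stationarity by the continuous functions
\[
r_i(x)=\|x_i-P_{\Omega_i}(x_i-\nabla_if(x))\|,\qquad r(x)=\max_i r_i(x),
\]
so that $x$ is stationary for \eqref{minf} if and only if $r(x)=0$.

\begin{lemma}\label{lem:proj}
The map $p_i$ is continuous. Let $d=p_i(x;\sigma)-x_i$. If $d\ne0$, then $\nabla_if(x)^Td<0$, and if $d=0$, then $r_i(x)=0$.
\end{lemma}
\noindent{\it Proof.} Let $(x^\nu,\sigma^\nu)\to(x,\sigma)$, and put $p^\nu=p_i(x^\nu;\sigma^\nu)$ and $p=p_i(x;\sigma)$. Suppose that $\|p^\nu-p\|\ge\varepsilon>0$ along a subsequence, and let $z^\nu$ be the point of the segment $[p,p^\nu]$ at distance $\varepsilon$ from $p$. By convexity, $h^i_{\sigma^\nu}(z^\nu,x^\nu)\le h^i_{\sigma^\nu}(p,x^\nu)$. A limit point of $\{z^\nu\}$ is then a second minimizer of $h^i_\sigma(\cdot,x)$, contrary to (H1).

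If $d\ne0$, then (H1) and (H2) give $\nabla_if(x)^Td\le h^i_\sigma(p,x)-h^i_\sigma(x_i,x)<0$. If $d=0$, the optimality condition for $x_i$ and (H2) give $r_i(x)=0$. \qed

\begin{algorithm}[ht]\caption{Cyclic block method with uncapped set $U$}\label{alg}
Fix $\beta,\delta\in(0,1)$, caps $L_i\ge1$ for $i\notin U$, and $x=x^{(0)}\in\Omega$.\\
\textsc{For} $k=0,1,2,\dots$
\begin{itemize}
\item[1.] Set $z(k,0)=x$.
\item[2.] \textsc{For} $i=1,\dots,m$
\begin{itemize}
\item[2.1] Choose an integer $L_i^{(k)}\ge1$, with $L_i^{(k)}\le L_i$ if $i\notin U$.
\item[2.2] Repeat $L_i^{(k)}$ times: choose $\sigma\in S_i$, set $d=p_i(x;\sigma)-x_i$, and replace $x_i$ by $x_i+\lambda d$, where $\lambda$ is the largest of $1,\delta,\delta^2,\dots$ such that
\[
f(x_1,\dots,x_i+\lambda d,\dots,x_m)\le f(x)+\beta\lambda\nabla_if(x)^Td.
\]
\item[2.3] Set $z(k,i)=x$.
\end{itemize}
\item[3.] Set $x^{(k+1)}=x$.
\end{itemize}
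For $i\in U$, steps 2.1--2.2 may be replaced by the exact minimization \eqref{GS}.
\end{algorithm}

For $U=\emptyset$, Algorithm \ref{alg} is the method of \cite{BPR}. We call a run \emph{bounded} if all its iterates, inner ones included, lie in a bounded set. This holds, for instance, if the initial level set of $f$ in $\Omega$ is bounded. We put $\Delta_k=f(x^{(k)})-f(x^{(k+1)})\ge0$. The next proposition says that every block, capped or not, is almost stationary both before and after its update.

\begin{proposition}\label{pro:ends}
Along a bounded run, $r_i(z(k,i-1))\to0$ and $r_i(z(k,i))\to0$ for every $i$, and $x_i^{(k+1)}-x_i^{(k)}\to0$ for every $i\notin U$.
\end{proposition}
\noindent{\it Proof.} The objective is nonincreasing and bounded below along the run, so $\Delta_k\to0$. Take any sequence of inner iterations on block $i$, from distinct sweeps, with starting points $x^\nu\to x$ and parameters $\sigma^\nu\to\sigma$. By Lemma \ref{lem:proj}, their directions $d^\nu$ converge to $d=p_i(x;\sigma)-x_i$.

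Suppose that $d\ne0$. Then $\nabla_if(x)^Td<0$, so the Armijo inequality holds strictly at $(x,d)$ for some $\lambda=\delta^s$. It therefore holds at $(x^\nu,d^\nu)$ for large $\nu$, and these iterations decrease $f$ by at least $\beta\delta^s|\nabla_if(x^\nu)^Td^\nu|$. This contradicts $\Delta_k\to0$. Hence $d=0$ and $r_i(x)=0$.

By compactness, both $\|d\|$ and the residual $r_i$ at the starting point tend to zero as $k\to\infty$, uniformly over the inner iterations on block $i$ in sweep $k$. The first inner iteration gives the claim for $z(k,i-1)$. The last one gives it for $z(k,i)$, since $r_i$ is uniformly continuous on bounded sets. A capped block makes at most $L_i$ steps, so its displacement tends to zero.

It remains to consider the sweeps in which block $i$ is minimized exactly. There $r_i(z(k,i))=0$, and no change of block $i$ lowers $f(z(k,i-1))$ by more than $\Delta_k$. Every limit point of these $z(k,i-1)$ thus minimizes $f$ in block $i$, so $r_i$ vanishes at it. \qed

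\begin{theorem}\label{thm:suff}
Let $f\in\FG$ and let $\tau$ be admissible. Along every bounded run of Algorithm \ref{alg} we have $r(x^{(k+\tau)})\to0$. In particular, every limit point of $\{x^{(k+\tau)}\}$ is stationary.
\end{theorem}
\noindent{\it Proof.} Let $t$ be as in Definition \ref{def:adm} and fix $i$. Put $u^k=z(k+t_i,i)$ if $i\in U$ and $\tau_i=t_i+1$, and put $u^k=z(k+t_i,i-1)$ otherwise. Then $r_i(u^k)\to0$ by Proposition \ref{pro:ends}.

For $j\ne i$ we have $u_j^k=x_j^{(k+t_i+[j<i])}$. By (A1) and (A2), the points $u^k$ and $x^{(k+\tau)}$ agree in every uncapped block that is equal or adjacent to $i$. Let $v^k$ be obtained from $u^k$ by replacing its capped blocks with those of $x^{(k+\tau)}$. Since $f\in\FG$, we get
\begin{equation}\label{compare}
r_i(x^{(k+\tau)})=r_i(v^k),\qquad
\|v^k-u^k\|\le\sum_{j\notin U}\sum_{|s|\le w}\|x_j^{(k+s+1)}-x_j^{(k+s)}\|,
\end{equation}
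where $w=\max\{\|\tau\|_\infty,\|t\|_\infty\}$. The last sum tends to zero by Proposition \ref{pro:ends}, and the claim follows by uniform continuity. \qed

\medskip\noindent{\it Remark.} The proof also works if a block $i\notin U$ is minimized exactly and $f$ has at most one minimizer in that block for each choice of the others. Indeed, the limits of $z(k,i-1)$ and $z(k,i)$ along a common subsequence both minimize $f$ in block $i$, so they coincide, and $x_i^{(k+1)}-x_i^{(k)}\to0$. For smooth $f$ and bounded runs, Example \ref{ex:complete} thus recovers the exemption of two blocks in \cite{GS,Tseng}. The theorem of \cite{BPR}, which is the case $U=\emptyset$, does not need boundedness.

\medskip The same argument bounds the number of sweeps.

\begin{proposition}\label{pro:rate}
Let $f\in\FG$ be bounded below on $\Omega$, with $M$-Lipschitz gradient, and let $\tau$ be admissible. Every run of the Euclidean method satisfies
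\[
\sum_{k\ge k_0}r(x^{(k+\tau)})^2\le C\,\bigl(f(x^{(0)})-\inf_\Omega f\bigr),\qquad k_0=\|\tau\|_\infty+1,
\]
where $C$ depends only on $m,\tau,M,\sigma,\beta,\delta$ and the caps $L_i$, $i\notin U$.
\end{proposition}
\noindent{\it Proof.} We let $C$ change from line to line. The Euclidean direction satisfies the standard inequalities $\nabla_if(x)^Td\le-\|d\|^2/\sigma$ and $r_i(x)\le\max\{1,1/\sigma\}\|d\|$. The descent lemma then gives $\lambda\ge\min\{1,2\delta(1-\beta)/(\sigma M)\}$. Hence every direction in sweep $k$ has $\|d\|\le C\Delta_k^{1/2}$.

The function $r_i$ is $(2+M)$-Lipschitz, so all three quantities in Proposition \ref{pro:ends} are at most $C\Delta_k^{1/2}$. This also holds for an exact minimization, which gains at least as much as one inner iteration would. We may choose $t$ with $\|t\|_\infty\le k_0$. Then \eqref{compare} gives $r(x^{(k+\tau)})^2\le C\sum_{|s|\le k_0}\Delta_{k+s}$, and we sum over $k$. \qed

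\section{Necessity of the admissibility conditions}\label{sec:necessity}
In the counterexample, each uncapped block contains a planar variable that turns around a circle and so counts the sweeps. Each block also contains a scalar variable whose partial derivative compares these counts.

The rotation comes from a Mexican hat function. Such functions are classical for gradient flows \cite{Absil}, and Besan\c{c}on and Le \cite{BesanconLe} constructed one for gradient descent with constant step. We include a proof of the variant that we need. We identify $\R^2$ with $\mathbb{C}$.

\begin{lemma}\label{lem:hat}
Let $\sigma>0$ and $\beta\in(0,1)$. There are $\phi\in C^\infty(\R^2)$, vanishing on the closed unit disc, and points $y_\nu=R_\nu e^{\im\theta_\nu}$ such that
\[
y_{\nu+1}=y_\nu-\sigma\nabla\phi(y_\nu),\qquad
\phi(y_{\nu+1})\le\phi(y_\nu)-\beta\sigma\|\nabla\phi(y_\nu)\|^2,
\]
and such that $R_\nu\to1$, $\theta_\nu$ increases to $+\infty$, and $\theta_{\nu+1}-\theta_\nu\to0$.
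\end{lemma}
\noindent{\it Proof.} In polar coordinates $(R,\theta)$ with $R>1$, put $s=1/(R-1)$, $\alpha=s-\theta$ and
\[
\phi=e^{-s}\bigl(\tfrac65-\cos\alpha\bigr).
\]
Put $\phi=0$ for $R\le1$. This function is $C^\infty$. With $g(\alpha)=\frac65-\cos\alpha-\sin\alpha$, we have $\partial_R\phi=s^2e^{-s}g(\alpha)$ and $\partial_\theta\phi=-e^{-s}\sin\alpha$. For large $s$, a gradient step has length $O(s^2e^{-s})$ and changes the coordinates by
\[
\Delta s=\sigma s^4e^{-s}g(\alpha)+O(s^7e^{-2s}),\qquad
\Delta\theta=\sigma R^{-2}e^{-s}\sin\alpha+O(s^4e^{-2s}).
\]
Hence $\Delta\alpha=\sigma s^4e^{-s}\bigl(g(\alpha)+O(s^{-4})\bigr)$, which tends to zero uniformly as $s\to\infty$.

Let $I=[1/10,\pi/4]$. Since $g(1/10)>0>g(\pi/4)$, there are $s_0,c>0$ such that a step from a point with $s\ge s_0$ and $\alpha\in I$ keeps $\alpha$ in $I$ and has $\Delta\theta\ge ce^{-s}$. Start with $\theta_0\ge s_0$ and $\alpha_0\in I$. By induction, $\alpha_\nu\in I$, $\theta_\nu$ increases, and $s_\nu=\theta_\nu+\alpha_\nu\ge s_0$. If $\theta_\nu$ were bounded, then so would be $s_\nu$, and $\Delta\theta$ would stay away from zero, a contradiction. Thus $\theta_\nu,s_\nu\to\infty$.

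Finally, $\nabla^2\phi$ vanishes on the unit circle. For large $\nu$ its norm on $[y_\nu,y_{\nu+1}]$ is therefore at most $2(1-\beta)/\sigma$, which gives the required decrease. We discard the earlier terms. \qed

\begin{proposition}\label{pro:clock}
Fix $G$, $U$, the caps, the parameters $\sigma,\beta,\delta$ and an integer $N\ge3$. There are a $C^\infty$ function $f\in\FG$ on $\Omega=[-3,3]^n$, with $n_i\le3$, a run of the Euclidean method, and $N$-periodic maps $\xi_i:\Z\to\Omega_i$ such that
\begin{itemize}
\item[(i)] $x_i^{(k)}-\xi_i(k)\to0$ for every $i$;
\item[(ii)] $(\xi_1(\tau_1),\dots,\xi_m(\tau_m))$ is stationary if and only if $\tau$ is admissible modulo $N$.
\end{itemize}
\end{proposition}
\noindent{\it Proof.} Let $x_i=(c_i,w_i)\in\R^2\times\R$ for $i\in U$, and $x_i=w_i\in\R$ otherwise. Put $\zeta_a=e^{2\pi\im a/N}$, with indices modulo $N$, and let $\Gamma_a$ be the closed arc from $\zeta_a$ to $\zeta_{a+1}$. We set $\xi_i(k)=(\zeta_k,0)$ for $i\in U$ and $\xi_i(k)=0$ otherwise.

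Choose $g_a,\chi_a\in C^\infty(\R^2)$ as follows. The function $g_a$ equals $1$ near $\zeta_a$ and $0$ near the other $N$-th roots of unity. The function $\chi_a$ equals $0$ near $\Gamma_a$ and $1$ at the roots outside $\Gamma_a$. For $j\in U$ with $j\sim i$, define
\[
k_{ij}(c)=\sum_{a=0}^{N-1}a\,g_{a+[j<i]}(c).
\]
Near $\zeta_b$, this function equals the residue of $b-[j<i]$ modulo $N$. If $i$ has no uncapped neighbour, put $s_i=0$. Otherwise fix an uncapped neighbour $j_i$ and put
\begin{equation}\label{sensor}
s_i=\sum_{j\in U,\,j\sim i}N^j\bigl(k_{ij}(c_j)-k_{ij_i}(c_{j_i})\bigr)+\sum_{a=0}^{N-1}\chi_a(c_i)\,g_{a+[j_i<i]}(c_{j_i}),
\end{equation}
where the second sum is omitted if $i\notin U$. With $\phi$ from Lemma \ref{lem:hat}, let
\[
f(x)=\sum_{i\in U}\phi(c_i)+\sum_{i=1}^m w_is_i.
\]
After expansion, every term involves one block or two adjacent blocks, so $f\in\FG$.

We first prove (ii). The point in question is interior to $\Omega$. All derivatives with respect to the $c_i$ vanish there, and $\partial f/\partial w_i=s_i$. Put $t_i=\tau_{j_i}-[j_i<i]$. The second sum in \eqref{sensor} equals $\chi_{t_i}(\zeta_{\tau_i})$, which is $0$ if (A2) holds at $i$ modulo $N$, and $1$ otherwise. The coefficient of $N^j$ in the first sum is an integer of absolute value less than $N$, and it vanishes exactly when (A1) holds for $(i,j)$ modulo $N$. A sum $\sum_{j\ge0}d_jN^j$ with integers $|d_j|<N$ vanishes only if all $d_j$ do, since its first nonzero coefficient would have to be divisible by $N$. This proves (ii).

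We now construct the run. Let $\nu_k$ be the first index with $\theta_{\nu_k}\ge2\pi(k+k_1)/N$, where $k_1$ is a large multiple of $N$. Then $y_{\nu_k}-\zeta_k\to0$. For $k_1$ large enough, the following holds for all $k\ge0$: we have $\nu_k<\nu_{k+1}$, each $g_a$ has the same value at $y_{\nu_k}$ as at $\zeta_k$, and $|y_\nu|<2$ and $\chi_k(y_\nu)=0$ for $\nu_k\le\nu\le\nu_{k+1}$.

Start from $w=0$ and $c_i=y_{\nu_0}$. Take $L_i^{(k)}=\nu_{k+1}-\nu_k$ for $i\in U$, and $L_i^{(k)}=1$ otherwise. We claim that $w$ remains zero and that, in sweep $k$, each $c_i$ runs through $y_{\nu_k},\dots,y_{\nu_{k+1}}$.

Assume this up to some inner iteration on block $i$ in sweep $k$. Each uncapped neighbour $j$ has $c_j=y_{\nu_{k+[j<i]}}$, so all the $k_{ij}(c_j)$ equal the residue of $k$. The second sum in \eqref{sensor}, if present, equals $\chi_k(c_i)=0$. Hence $\partial f/\partial w_i=0$ and $w_i$ does not move. On the subspace $w=0$ we have $f=\sum_{j\in U}\phi(c_j)$. So, if $i\in U$, the variable $c_i$ makes the gradient step of Lemma \ref{lem:hat}, the projection is inactive, and $\lambda=1$ is accepted. This proves the claim and (i). \qed

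\medskip We can now state the main result. We denote by $\Lambda_i$ the set of limit points of $\{x_i^{(k)}\}$.

\begin{theorem}\label{thm:main}
Fix $G$ and $U$.
\begin{itemize}
\item[(i)] A shift $\tau$ is admissible if and only if, for every problem \eqref{minf} with $f\in\FG$ and every bounded run of Algorithm \ref{alg}, all limit points of $\{x^{(k+\tau)}\}$ are stationary.
\item[(ii)] If no admissible shift exists, there are a $C^\infty$ function $f\in\FG$ on a box and a run of the Euclidean method such that $\Lambda_1\times\dots\times\Lambda_m$ contains no stationary point.
\end{itemize}
\end{theorem}
\noindent{\it Proof.} One implication in (i) is Theorem \ref{thm:suff}. If $\tau$ is not admissible, then by Lemma \ref{lem:mod}(i) it is not admissible modulo a large $N$. For the run of Proposition \ref{pro:clock}, the subsequence $x^{(kN+\tau)}$ then converges to a nonstationary point.

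For (ii), take $N>\max\{m,2\}$. By Lemma \ref{lem:mod}(ii), no shift is admissible modulo $N$. For the run of Proposition \ref{pro:clock}, every point of $\Lambda_1\times\dots\times\Lambda_m$ has the form $(\xi_1(\tau_1),\dots,\xi_m(\tau_m))$, so it is not stationary. \qed

\medskip Part (ii) shows that shifts varying with $k$, or chosen with knowledge of the whole run, guarantee nothing more than fixed shifts. By Proposition \ref{pro:comb}(i), the ordinary iterates $x^{(k)}$ are guaranteed to have only stationary limit points exactly when no block lies between two of its uncapped neighbours. By Proposition \ref{pro:comb}(iii), the least number of caps over all orders equals the least number of vertices whose removal makes $G$ bipartite. Computing this number is NP-hard \cite{LY}.

\section{Inconsistent orderings with scalar blocks}\label{sec:scalar}
In this section $U=\{1,\dots,m\}$ and $G$ is not consistently ordered. We show that the failure in Theorem \ref{thm:main}(ii) then needs neither vector blocks nor flat functions. The mechanism generalizes that of Powell's examples \cite{Powell}, whose graph is a triangle: a block sees one neighbour with a longer delay than the other, and this difference keeps it moving.

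Choose a cycle $v_1,\dots,v_q$ of $G$, with indices modulo $q$, along which the numbers of increases and decreases differ. After reversing it if necessary, the number $D$ of indices $l$ with $v_{l-1}>v_l$ satisfies $q/2<D<q$. Put $a=D/q$ and $b=1-a$, so that $0<b<a<1$. Define
\[
\varphi_0=0,\qquad \varphi_l-\varphi_{l-1}=a-[v_{l-1}>v_l].
\]
This sequence is $q$-periodic, with $\varphi_l\in q^{-1}\Z$ and $|\varphi_l|\le q$. We write $u_l=x_{v_l}$, and we give the value $x_{v_l}^{(k)}$ the \emph{label} $k+\varphi_l$.

\begin{lemma}\label{lem:labels}
While $u_l$ is updated from label $T-1$ to label $T$, its neighbours $u_{l-1}$ and $u_{l+1}$ have labels $T-a$ and $T-b$.
\end{lemma}
\noindent{\it Proof.} In sweep $k$ we have $T=k+1+\varphi_l$. The two labels are $k+[v_{l-1}<v_l]+\varphi_{l-1}=k+1+\varphi_l-a$ and $k+[v_{l+1}<v_l]+\varphi_{l+1}=k+\varphi_l+a$. \qed

\begin{theorem}\label{thm:quad}
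Fix $\sigma,\beta,\delta$. There are a quadratic $f\in\FG$ on $\Omega=[-2,2]^m$, with scalar blocks, and constants $c,C>0$ with the following property. For every integer $K\ge2$, some run of the Euclidean method satisfies
\begin{itemize}
\item[(i)] $r(x_1^{(k_1)},\dots,x_m^{(k_m)})\ge c$ for all $k_1,\dots,k_m\ge0$;
\item[(ii)] $L_i^{(k)}\le CK$ for all $i$ and all $k\le K$.
\end{itemize}
\end{theorem}
\noindent{\it Proof.} Let $\alpha=\pi/q$ if $q$ is even and $\alpha=\pi/(2q)$ if $q$ is odd. Put
\[
\mu=\frac\pi2-\alpha,\qquad \omega=\frac{2\alpha}{a-b}=\frac{2\alpha q}{2D-q},\qquad \kappa=e^{\im\mu q}.
\]
Then $\omega\in(0,\pi]$, $\kappa\in\{1,-1\}$ and $\kappa\ne(\pm\im)^q$. In this proof we use $u_l=x_{v_l}$ for $1\le l\le q$ and extend by $u_{l+q}=\kappa u_l$. With $\eta>0$ to be chosen, let
\[
f=\eta\sum_{l=1}^q u_lu_{l+1},\qquad\text{so that}\qquad \frac{\partial f}{\partial u_l}=\eta(u_{l-1}+u_{l+1}).
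\]
The solutions of $u_{l+1}=-u_{l-1}$ are the combinations of $\im^l$ and $(-\im)^l$. Since $\kappa\ne(\pm\im)^q$, the gradient vanishes only when $u=0$. The variables outside the cycle start at $0$ and never move.

Let $\rho=1-1/K$. For a small $\varepsilon>0$, independent of $K$, define the targets
\[
\hat u_l(T)=(1+\varepsilon\rho^T)\cos(\omega T+\mu l+1).
\]
They satisfy $\hat u_{l+q}=\kappa\hat u_l$. Put $\Phi=\omega(T-\frac12)+\mu l+1$. The labels lie in $q^{-1}\Z$, and $\omega,\mu$ are rational multiples of $\pi$. So the angles $\Phi$ and $\omega T+\mu l+1$ take finitely many values modulo $2\pi$, none of them a multiple of $\pi/2$. Let $c_0\in(0,1]$ be a lower bound for the absolute values of their sines and cosines.

The angles in $\hat u_{l-1}(T-a)$ and $\hat u_{l+1}(T-b)$ are $\Phi-\pi/2$ and $\Phi+\pi/2$. With $E(T)=\varepsilon\rho^T(\rho^{-a}-\rho^{-b})>0$, we obtain
\begin{align}
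\hat u_{l-1}(T-a)+\hat u_{l+1}(T-b)&=E(T)\sin\Phi,\label{force}\\
\hat u_l(T)-\hat u_l(T-1)&=-2\sin(\omega/2)\sin\Phi+O(\varepsilon).\label{move}
\end{align}
The error term is uniform in $K$, and $E(T)\le2^q\varepsilon$, because $\rho\ge1/2$ and all labels are at least $-q$.

Set $\eta=c_0/(16\sigma)$ and start at the targets. We show by induction that each value with label $T$ can be placed within $c_0E(T)/8$ of its target. Consider the update of $u_l$ to label $T$. Since $E(T-a)$ and $E(T-b)$ are at most $2E(T)$, Lemma \ref{lem:labels} and \eqref{force} give
\[
|u_{l-1}+u_{l+1}-E(T)\sin\Phi|\le c_0E(T)/2.
\]
As $f$ is affine in $u_l$, the linesearch accepts $\lambda=1$. All inner steps are therefore equal. Their sign is that of $-\sin\Phi$, and their length lies between $c_0^2E(T)/32$ and $c_0E(T)/8$. By \eqref{move}, they move towards $\hat u_l(T)$ if $\varepsilon$ is small. We stop at the first inner iterate that reaches or passes this target, which completes the induction. For small $\varepsilon$ all iterates lie in $[-3/2,3/2]$, so the projection is inactive.

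For small $\varepsilon$, every outer iterate has $c_0/2\le|u_l|\le3/2$ for all $l$. On this compact set $r$ is positive, which gives (i). The number of inner iterations is at most $1+96/(c_0^2E(T))$. Moreover, $\rho^{-a}-\rho^{-b}\ge(a-b)\ln(1/\rho)\ge(a-b)/K$. For $k\le K$ we have $T\le K+1+q$, and hence $\rho^T\ge2^{-q-3}$. This gives (ii). \qed

\medskip Suppose that all blocks have the same large cap $L$. By Theorem \ref{thm:quad}, an inconsistent order can spend $\lfloor L/C\rfloor$ sweeps on a fixed quadratic without producing any combination of blocks with residual below $c$. For a consistent order, Proposition \ref{pro:rate} with $U=\{1,\dots,m\}$ gives residual $\epsilon$ within $O(\epsilon^{-2})$ sweeps, uniformly in $L$.

The last theorem treats exact minimization, where no choice of stopping times is available.

\begin{theorem}\label{thm:exact}
There are a polynomial $f\in\FG$ on a box, with scalar blocks, and a nonempty open set of starting points from which every subproblem \eqref{GS} has a unique solution and $\Lambda_1\times\dots\times\Lambda_m$ contains no stationary point.
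\end{theorem}
\noindent{\it Proof.} Let $\Omega=[-1,q]^m$ and $Z=\{0,\dots,q-1\}$, and write $\bar k\in Z$ for the residue of $k$ modulo $q$. Here $u_l=x_{v_l}$ for all $l$. Choose a polynomial $W\ge0$ whose real zeros are the points of $Z$, with $W''=1$ at each of them. For instance, if $\Pi(s)=\prod_{y\in Z}(s-y)$ and $\ell_y$ are the Lagrange polynomials of $Z$, take $W=\frac12\Pi^2\sum_y\ell_y^2/\Pi'(y)^2$.

Call the edge from $v_{l-1}$ to $v_l$ edge $l$. For this edge, a pair $(y,y')\in Z^2$ has
\[
\text{type L if }\ y'-y\equiv[v_{l-1}>v_l]-1,\qquad \text{type R if }\ y'-y\equiv[v_{l-1}>v_l],
\]
modulo $q$. By Hermite interpolation, there is a polynomial $\psi_l$ such that, at every $(y,y')\in Z^2$ and up to terms of order three in $(e,e')$,
\[
\psi_l(y+e,y'+e')=\begin{cases}e'&\text{for type L},\\ -e-ee'&\text{for type R},\\ 1+3e+3e'&\text{otherwise}.\end{cases}
\]
With a large constant $B>1$, let
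\[
f=B\sum_{l=1}^qW(u_l)+\sum_{l=1}^q\psi_l(u_{l-1},u_l)+\sum_{i\notin\{v_1,\dots,v_q\}}x_i^2.
\]

No point with $u\in Z^q$ is stationary. Indeed, in the three cases above, edge $l$ contributes $1$, $0$ or $3$ to $\partial f/\partial u_l$, and edge $l+1$ contributes $0$, $-1$ or $3$. The total vanishes only if one edge has type L and the other has type R. At a stationary point the types would thus alternate around the cycle. Summing the differences $u_l-u_{l-1}$ would give $0\equiv D-q/2$ modulo $q$, which is impossible since $0<D-q/2<q$. It remains to find runs with $\Lambda_{v_l}=Z$ for all $l$.

Consider the update of $u_l$ in sweep $k$. Suppose that its neighbours equal the residues of $k+[v_{l-1}<v_l]$ and $k+[v_{l+1}<v_l]$, plus small offsets $e_-$ and $e_+$. Let $F$ be the sum of the three terms of $f$ that contain $u_l$. At $u_l=\bar k$, edges $l$ and $l+1$ have types L and R. At $u_l=\overline{k+1}$ they have types R and L, and at the other points of $Z$ both have neither type. Up to terms of order three in $(e,e_-,e_+)$, we therefore have
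\begin{equation}\label{wells}
F(\bar k+e)=\tfrac B2e^2-ee_+,\qquad
F(\overline{k+1}+e)=e_+-e_-+\tfrac B2e^2-ee_-.
\end{equation}

If $e_-=e_+=0$, the polynomial $F-BW$ does not depend on $B$. It has zeros of order at least two at $\bar k$ and $\overline{k+1}$, and equals $2$ at the other points of $Z$. Its quotient by $W$ is thus bounded below on $[-1,q]\setminus Z$. There are finitely many pairs $(l,\bar k)$, so we can fix $B$ such that, for all of them, $\bar k$ and $\overline{k+1}$ are the only global minimizers of $F$ on $[-1,q]$. Both are nondegenerate.

By compactness and the implicit function theorem, for small offsets every global minimizer of $F$ is one of the two local minimizers that continue these points. Put $\varrho=|e_-|+|e_+|$. By \eqref{wells}, their values are $O(\varrho^2)$ and $e_+-e_-+O(\varrho^2)$, and the second is located at
\begin{equation}\label{newoffset}
\overline{k+1}+e_-/B+O(\varrho^2).
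\end{equation}

Let $\rho=B^{-1/a}<1$, and fix $\eta>0$ with $(1+2\eta)\rho^{a-b}<1-2\eta$. For a small $\varepsilon>0$, start from any interior point of $\Omega$ with $u_l=\varepsilon\rho^{\varphi_l}(1+\xi_l)$ and $|\xi_l|<\eta$ for all $l$. These points form an open set. We claim that
\[
x_{v_l}^{(k)}=\bar k+\varepsilon\rho^{k+\varphi_l}(1+\xi)\quad\text{with }|\xi|<2\eta,\qquad\text{for all }k,l.
\]
Assume this up to the update that produces label $T$. By Lemma \ref{lem:labels},
\[
e_-=\varepsilon\rho^{T-a}(1+\xi_-),\qquad e_+=\varepsilon\rho^{T-b}(1+\xi_+),\qquad |\xi_\pm|<2\eta.
\]
Hence $\varrho=O(\varepsilon\rho^T)$ and $e_--e_+\ge c_1\varepsilon\rho^T$ for a constant $c_1>0$. For small $\varepsilon$, the point \eqref{newoffset} is therefore the unique global minimizer. Since $\rho^a=1/B$, its offset is $\varepsilon\rho^T(1+\xi)$ with $|\xi-\xi_-|\le C_1\varepsilon\rho^T$, where $C_1$ does not depend on the update or on $\varepsilon$. The sum of $C_1\varepsilon\rho^T$ over all updates is less than $\eta$ if $\varepsilon$ is small. So $|\xi|$ never reaches $2\eta$, and the claim follows. The offsets tend to zero, which gives $\Lambda_{v_l}=Z$. \qed

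\section{Conclusions}\label{sec:concl}
The caps that a cyclic block method needs are determined by the interaction graph and the update order, through the constraints (A1)--(A2). The choice of generalized projection plays no role: the positive result holds for all metric functions, and the negative one already for the Euclidean metric with a fixed step. Without any caps, the nonconvex Gauss--Seidel method, exact or inexact, is guaranteed to yield stationary points along bounded runs precisely for Young's consistent orderings.

Two questions remain open. When some blocks are capped, our converse uses uncapped blocks of size three and a function that is not analytic, and we do not know the exact criterion for scalar blocks or for polynomials in that case. We have also treated only orders that visit each block once per sweep, which leaves out the symmetric Gauss--Seidel order.

\end{document}
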